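\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\R{\mathbb{R}}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bC{\mathbf{C}}\def\bE{\mathbf{E}}
\def\bG{\mathbf{G}}\def\bH{\mathbf{H}}\def\bT{\mathbf{T}}\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}\def\bZ{\mathbf{Z}}
\def\be{\mathbf{e}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\by{\mathbf{y}}
\def\sL{\mathsf{L}}\def\sS{\mathsf{S}}
\def\cU{\mathcal{U}}\def\cV{\mathcal{V}}\def\cW{\mathcal{W}}

\title{On a Row and Column Proof of the Guarantees\\ for Greedy Low Rank Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
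\maketitle

\begin{abstract}
We give a short proof of the main result of Khanna, Elenberg, Dimakis and Negahban: under restricted strong concavity and smoothness, greedy rank one updates approach the best rank $r$ value exponentially fast. The proof cuts the error matrix into rows and columns and applies the pigeonhole principle. It uses neither singular values nor submodularity. The explicit exponents stated by those authors are twice ours, and we show by small examples that they are false as stated. For the GECO algorithm, no larger absolute constant can replace our factor $1/2$.
\end{abstract}

\section{Introduction}
Many estimation problems ask for a matrix that fits the data well and has small rank. Given a concave objective $\ell$ on $\R^{n\times d}$, such as a log-likelihood, the task is
\begin{equation}\label{eq:problem}
\max_{\bX}\ \ell(\bX)\quad\text{s.t. }\rank(\bX)\le r .
\end{equation}
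This is intractable in general. A natural heuristic starts from zero, repeatedly selects a rank one matrix, and refits over the row and column spaces collected so far. Khanna, Elenberg, Dimakis and Negahban~\cite{KEDN} compare $k$ such steps with the optimum of~\eqref{eq:problem}. Our aim is an elementary proof of their guarantee.

\subsection{Set Function Optimization by Rows and Columns}
For sparse vectors, the analysis of greedy selection is a counting argument. The optimum uses at most $r$ coordinates outside the current support, so one of them accounts for a $1/r$ share of the remaining error. Matrices appear to need more, because there are infinitely many rank one directions and they are not orthogonal.

The same count works if we count rows and columns. In suitable orthonormal bases the current iterate occupies a leading block, and the optimum needs at most $r$ further rows and $r$ further columns. One of these $2r$ lines accounts for a $1/(2r)$ share of the error. A matrix supported on one line has rank one, so the algorithm can compete with it.

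\subsection{Informal Result and Related Work}
\begin{theorem}[Approximation Guarantee, Informal; {\cite[Theorem 1]{KEDN}}]\label{thm:informal}
The $k$th greedy iterate $\bX_k$ and the solution $\bX^\star$ of~\eqref{eq:problem} satisfy
\[
\ell(\bX_k)-\ell(\mathbf 0)\ \ge\ \bigl(1-e^{-ck/r}\bigr)\bigl(\ell(\bX^\star)-\ell(\mathbf 0)\bigr),
\]
where $c>0$ depends only on the restricted condition number and on the accuracy $\tau$ of the selection step.
\end{theorem}

\paragraph{Related work:}
Shalev-Shwartz, Gonen and Shamir~\cite{SGS} introduced GECO and proved that its error is $O(1/k)$. The exponential bounds in~\cite{KEDN} are derived from estimates for projected gradients and a lower bound on the submodularity ratio, following the vector case~\cite{DK,EKDN}. Zhang~\cite{Zhang} treats general atomic sets. His argument works in the span of all selected and optimal atoms, so its rate per step degrades as $k$ grows.

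The closest work, and the simplest correct proof we know, is that of Axiotis and Sviridenko~\cite[Theorem 2.1]{AS}. They show that GECO with exact singular vectors reduces the error by a factor $\epsilon$ within $2r\kappa\log(1/\epsilon)$ steps, where $\kappa$ is the condition number at rank $r+k$. The factor $2r$ is thus theirs. They project the factors of the optimum onto the current spans, and control the remainder, of rank at most $2r$, through the singular values of the gradient. Similar rank $2r$ splittings are common in matrix recovery~\cite{RFP}. Our $2r$ lines add up to that same remainder. Reading it line by line makes the spectral step unnecessary, and what is left is the averaging argument known for vectors~\cite{SSZ,EKDN} and the recursion of~\cite{NWF}.

\paragraph{Our contributions:}
We prove Theorem~\ref{thm:informal} for both algorithms of~\cite{KEDN}, under the hypotheses used there, for all $k$, $r$ and $\tau$. The whole proof is in Sections~\ref{sec:pf-line} and~\ref{sec:pf-main}. Its only tool from linear algebra is the extension of an orthonormal basis. It needs no singular value decomposition, best low rank approximation, or inequality between matrix norms.

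We do not prove the explicit exponents in~\cite[Theorems 3 and 4]{KEDN}, which are twice ours, because they are false as stated. Section~\ref{sec:tight} gives counterexamples and shows that $1/2$ is the best absolute constant for GECO. These examples use $\tau<1$, as the statements allow. We do not determine the best constant in the special case $\tau=1$.

\section{Background}
Bold letters denote vectors and matrices, and sans serif letters denote sets. We write $\ip{\bX}{\bY}=\tr(\bX^\top\bY)$, and orthogonality of matrices refers to this inner product. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\be_i$ is the $i$th coordinate vector. The function $\ell$ is differentiable throughout.

\begin{defin}[Restricted Strong Concavity, Restricted Smoothness]
We call $\ell$ $m_j$-strongly concave if, whenever $\bX$ and $\bY$ have rank at most $j$,
\[
\ell(\bY)-\ell(\bX)\le\ip{\nabla\ell(\bX)}{\bY-\bX}-\frac{m_j}{2}\|\bY-\bX\|_F^2 .
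\]
We call it $\tilde M_j$-smooth if, whenever $\bY-\bX$ has rank at most $j$,
\[
\ell(\bY)-\ell(\bX)\ge\ip{\nabla\ell(\bX)}{\bY-\bX}-\frac{\tilde M_j}{2}\|\bY-\bX\|_F^2 .
\]
\end{defin}

Fix integers $k,r\ge1$. As in~\cite{KEDN}, we assume that these conditions hold with positive constants
\[
m:=m_{r+k}\qquad\text{and}\qquad M:=\tilde M_1 .
\]
The next notion is needed only for comparison with that paper.

\begin{defin}[Submodularity Ratio~\cite{DK}]
For a set function $f$ and sets with $f(\sL\cup\sS)>f(\sL)$, put
\[
\gamma_{\sL,\sS}:=\frac{\sum_{a\in\sS}\,[f(\sL\cup\{a\})-f(\sL)]}{f(\sL\cup\sS)-f(\sL)} .
\]
\end{defin}

\section{Setup}
An \emph{atom} is a matrix $\bu\bv^\top$ with unit vectors $\bu\in\R^n$ and $\bv\in\R^d$. For a finite set $\sL$ of atoms, let $\cU_\sL$ and $\cV_\sL$ be the spans of their left and right factors. Let $\cW_\sL$ be the space of matrices with columns in $\cU_\sL$ and rows in $\cV_\sL$, and define
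\[
f(\sL):=\max_{\bX\in\cW_\sL}\ell(\bX)-\ell(\mathbf 0).
\]
Matrices in $\cW_\sL$ have rank at most $|\sL|$. So for $|\sL|\le r+k$, strong concavity gives a unique maximizer $\bB^{(\sL)}$, and
\begin{equation}\label{eq:stationary}
\nabla\ell(\bB^{(\sL)})\perp\cW_\sL .
\end{equation}
The function $f$ is monotone and $f(\emptyset)=0$. Every matrix of rank at most $r$ is a combination of at most $r$ atoms, so~\eqref{eq:problem} amounts to maximizing $f(\sS)$ over $|\sS|\le r$.

\subsection{Algorithms}
Both algorithms take a parameter $\tau\in(0,1]$ and start from $\sS_0=\emptyset$. Given $\sL=\sS_i$, they select an atom $\bA'$ and set $\sS_{i+1}=\sL\cup\{\bA'\}$. The output is $\bX_k=\bB^{(\sS_k)}$.

\medskip\noindent\textbf{Algorithm 1 (Greedy).} Select any $\bA'$ such that
\[
f(\sL\cup\{\bA'\})-f(\sL)\ge\tau\,[f(\sL\cup\{\bA\})-f(\sL)]\quad\text{for all atoms }\bA .
\]
\textbf{Algorithm 2 (GECO).} With $\bG=\nabla\ell(\bB^{(\sL)})$, select any $\bA'$ such that
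\[
\ip{\bG}{\bA'}\ge\tau\ip{\bG}{\bA}\quad\text{for all atoms }\bA\perp\cW_\sL .
\]

\begin{rem}\label{rem:reading}
In~\cite{KEDN} the competitors $\bA$ are written as orthogonal to $\sL$, with the comment that this need not be enforced. For Greedy the restriction makes no difference, since orthogonalizing the factors of $\bA$ against $\cU_\sL$ and $\cV_\sL$ leaves $\cW_{\sL\cup\{\bA\}}$ unchanged, and replacing a factor that vanishes can only enlarge it. For GECO, our rule covers both the unrestricted maximum, which is the one used in the proofs of~\cite{KEDN,SGS}, and the maximum over atoms orthogonal to those of $\sL$. If the competitors must satisfy both $\bu\perp\cU_\sL$ and $\bv\perp\cV_\sL$, then Theorem~\ref{thm:informal} fails for every $c>0$ (Section~\ref{sec:pf-sharp}).
\end{rem}

\section{Analysis}
Both guarantees rest on the existence of one good rank one direction.

\begin{theorem}\label{thm:line}
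Let $|\sL|\le k$, $|\sS|\le r$, $\bX=\bB^{(\sL)}$ and $\bG=\nabla\ell(\bX)$. If $\bY\in\cW_{\sL\cup\sS}$ and $\ell(\bY)>\ell(\bX)$, then there are an atom $\bA\perp\cW_\sL$ and a number $t>0$ with
\[
t\ip{\bG}{\bA}-\frac m2t^2\ \ge\ \frac{\ell(\bY)-\ell(\bX)}{2r}.
\]
\end{theorem}

The proof cuts the nonzero part of $\bY-\bX$ into the old block, $r$ rows and $r$ partial columns:
\[
\begin{array}{|c|c|c|c|}
\hline
\rule[-3ex]{0pt}{7ex}\qquad\bE_0\qquad & \bE_{r+1} & \cdots & \bE_{2r}\\ \hline
\multicolumn{4}{|c|}{\bE_1}\\ \hline
\multicolumn{4}{|c|}{\vdots}\\ \hline
\multicolumn{4}{|c|}{\bE_r}\\ \hline
\end{array}
\]
Strong concavity bounds $\ell(\bY)-\ell(\bX)$ by a sum over entries, and the old block contributes nothing positive. All proofs are given in the Supplement.

\subsection{Greedy Improvement}
\begin{theorem}\label{thm:greedy}
For every set $\sS^\star$ of at most $r$ atoms, Algorithm 1 satisfies
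\[
f(\sS_k)\ge\bigl(1-e^{-ck/r}\bigr)f(\sS^\star),\qquad c=\frac{\tau m}{2M}.
\]
\end{theorem}

A short step along the direction from Theorem~\ref{thm:line} gains a fixed share of the error, and the greedy choice gains at least $\tau$ times as much.

The same cut gives a complement, which is not needed for Theorem~\ref{thm:informal}. One atom can add a row and a column together. This removes the factor $1/2$ if smoothness is measured along directions of rank two, and it gives a valid form of the weak submodularity claimed in~\cite[Theorem 2]{KEDN}.

\begin{prop}\label{prop:cross}
Suppose that $\ell$ is also $\tilde M_2$-smooth. If $|\sL|\le k$, $|\sS|\le r$ and $f(\sL\cup\sS)>f(\sL)$, then some set $\sS'$ of at most $r$ atoms has $\cW_{\sL\cup\sS'}=\cW_{\sL\cup\sS}$ and $\gamma_{\sL,\sS'}\ge m/\tilde M_2$. Consequently, Theorem~\ref{thm:greedy} also holds with $c=\tau m/\tilde M_2$.
\end{prop}

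\subsection{GECO Improvement}
\begin{theorem}\label{thm:geco}
For every set $\sS^\star$ of at most $r$ atoms, Algorithm 2 satisfies
\[
f(\sS_k)\ge\bigl(1-e^{-ck/r}\bigr)f(\sS^\star),\qquad c=\frac{\tau^2m}{2M}.
\]
\end{theorem}

Here the selected atom has at least $\tau$ times the slope of the good direction. We shorten the step by the same factor, which accounts for $\tau^2$. Theorems~\ref{thm:greedy} and~\ref{thm:geco}, with $\sS^\star$ optimal, are the precise form of Theorem~\ref{thm:informal}.

\begin{rem}
Refitting makes $\bG$ vanish on the old block. The proofs in~\cite{KEDN} also discard the entries of $\bG$ beside and below that block. If those entries vanish at every iteration, then $\bE_{r+1},\dots,\bE_{2r}$ drop out just as $\bE_0$ does. Only $r$ lines remain, and our proof yields exactly the constants $\tau m/M$ and $\tau^2m/M$ stated there. It also yields them, with no extra hypothesis, for the one-sided refitting considered in~\cite{AS}: taking $\cV_\sL=\R^d$ keeps the rank at most $|\sL|$ and leaves no new columns.
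\end{rem}

\section{Tightness of the Guarantees}\label{sec:tight}
We now show that, for the algorithms as defined, the constants of~\cite{KEDN} have to change.

\begin{prop}\label{prop:false}
Each of the following claims fails for some strongly concave quadratic $\ell$.
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:geco} holds with $c=\tau^2m/M$ \textup{\cite[Theorem 4]{KEDN}}.
\item[(b)] Theorem~\ref{thm:greedy} holds with $c=\tau m/M$ \textup{\cite[Theorem 3, second bound]{KEDN}}.
\item[(c)] $\gamma_{\sL,\sS}\ge m/M$ for every $\sS$ orthogonalized against $\sL$ \textup{\cite[Theorem 2]{KEDN}}.
\end{enumerate}
\end{prop}

The example for (a) is least squares approximation of a $3\times3$ matrix. In (a) and (b), the selected atoms have orthonormal left factors and orthonormal right factors, and each is within a factor $\tau$ of the best among \emph{all} atoms. These runs are therefore legal under every reading in Remark~\ref{rem:reading}.

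\begin{prop}\label{prop:sharp}
If $\theta$ is an absolute constant such that Theorem~\ref{thm:geco} always holds with $c=\theta\tau^2m/M$, then $\theta\le1/2$. This remains true if the selected atom must compete with all atoms.
\end{prop}

In this example GECO alternates between adding a row and adding a column, so it pays for both kinds of line.

\section{Conclusion}
The exponential guarantee for greedy low rank optimization follows from a pigeonhole argument over $r$ rows and $r$ columns. For GECO with approximate selection, the count $2r$ cannot be reduced in general. It would be interesting to find the best constant for exact selection.

\appendix
\section{Supplement}
The first two subsections prove the main result. The others prove the three propositions.

\subsection{Proof of Theorem~\ref{thm:line}}\label{sec:pf-line}
\begin{proof}
Let $p=\dim\cU_\sL$ and $q=\dim\cV_\sL$. Extend an orthonormal basis of $\cU_\sL$ first to $\cU_{\sL\cup\sS}$ and then to $\R^n$. Do the same for $\cV_\sL\subseteq\cV_{\sL\cup\sS}\subseteq\R^d$. Write all matrices in these bases, which preserves ranks and inner products. Then $\cW_\sL$ consists of the matrices supported on the leading $p\times q$ block, and $\bE=\bY-\bX$ is supported on a leading block with at most $r$ more rows and $r$ more columns.

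Write $\bE=\bE_0+\bE_1+\dots+\bE_{2r}$, where $\bE_0$ keeps the leading $p\times q$ block and, for $1\le j\le r$, $\bE_j$ keeps row $p+j$ and $\bE_{r+j}$ keeps the top $p$ entries of column $q+j$. A piece whose row or column does not exist is zero. The pieces have disjoint supports, so the function
\[
\phi(\bZ):=\ip{\bG}{\bZ}-\frac m2\|\bZ\|_F^2
\]
is additive over them. By~\eqref{eq:stationary}, $\phi(\bE_0)\le0$. Since $\bX$ and $\bY$ have rank at most $r+k$, strong concavity gives
\begin{equation}\label{eq:lines}
\ell(\bY)-\ell(\bX)\ \le\ \phi(\bE)\ \le\ \sum_{j=1}^{2r}\phi(\bE_j).
\end{equation}
So some $j\ge1$ has $\phi(\bE_j)\ge(\ell(\bY)-\ell(\bX))/(2r)>0$. This piece is nonzero, lies in one row or column, and avoids the leading block. Hence $\bE_j=t\bA$ for some $t>0$ and some atom $\bA\perp\cW_\sL$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:greedy} and~\ref{thm:geco}}\label{sec:pf-main}
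\begin{proof}
The errors $\delta_i=f(\sS^\star)-f(\sS_i)$ are nonincreasing. If $\delta_k\le0$ we are done, so assume that all are positive. Fix $i<k$. Apply Theorem~\ref{thm:line} with $\sL=\sS_i$, $\sS=\sS^\star$ and $\bY=\bB^{(\sS^\star)}$ to obtain $\bA$ and $t$.

Let $\bA'$ be any atom with $\ip{\bG}{\bA'}\ge\beta\ip{\bG}{\bA}$, where $\beta>0$, and put $\lambda=\beta mt/M$. Since $\bX+\lambda\bA'\in\cW_{\sL\cup\{\bA'\}}$, smoothness gives
\begin{equation}\label{eq:gain}
f(\sL\cup\{\bA'\})-f(\sL)\ \ge\ \lambda\beta\ip{\bG}{\bA}-\frac M2\lambda^2
\ =\ \frac{\beta^2m}{M}\Bigl(t\ip{\bG}{\bA}-\frac m2t^2\Bigr)\ \ge\ \frac{\beta^2m}{2rM}\,\delta_i .
\end{equation}
For GECO, use~\eqref{eq:gain} with the selected atom and $\beta=\tau$. For Greedy, use it with $\bA'=\bA$ and $\beta=1$; the selected atom gains at least $\tau$ times as much. In both cases $\delta_{i+1}\le(1-c/r)\delta_i\le e^{-c/r}\delta_i$. Therefore $\delta_k\le e^{-ck/r}f(\sS^\star)$.
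\end{proof}

\subsection{Proof of Proposition~\ref{prop:cross}}
\begin{proof}
Use the construction of Section~\ref{sec:pf-line} with $\bY=\bB^{(\sL\cup\sS)}$. There are $a=\dim\cU_{\sL\cup\sS}-p$ new rows and $b=\dim\cV_{\sL\cup\sS}-q$ new columns. By the singular value decomposition, we may choose the new basis vectors so that the $a\times b$ block of $\bE$ where they meet is diagonal.

For $1\le j\le\max(a,b)$, let $\bA_j=\be_{p+j}\be_{q+j}^\top$, replacing the left factor by $\be_1$ if $j>a$ and the right factor by $\be_1$ if $j>b$. These atoms form a set $\sS'$ with $\cW_{\sL\cup\sS'}=\cW_{\sL\cup\sS}$. The matrix $\bC_j=\bE_j+\bE_{r+j}$ has rank at most two, and it lies in $\cW_{\sL\cup\{\bA_j\}}$ because of the diagonal block. Smoothness at the point $\bX+(m/\tilde M_2)\bC_j$ gives
\[
f(\sL\cup\{\bA_j\})-f(\sL)\ \ge\ \frac{m}{\tilde M_2}\phi(\bC_j)=\frac{m}{\tilde M_2}\bigl[\phi(\bE_j)+\phi(\bE_{r+j})\bigr].
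\]
Summing over $j$ and using~\eqref{eq:lines} shows that $\gamma_{\sL,\sS'}\ge m/\tilde M_2$.

Now take $\sL=\sS_i$ and $\sS=\sS^\star$, with $\delta_i>0$. Then $f(\sL\cup\sS')-f(\sL)\ge\delta_i$, so some atom of $\sS'$ gains at least $\gamma_{\sL,\sS'}\delta_i/r$. Hence $\delta_{i+1}\le(1-\tau\gamma_{\sL,\sS'}/r)\delta_i$, and we finish as before.
\end{proof}

The last paragraph is the argument of Das and Kempe~\cite{DK}. It applies to any lower bound $\gamma$ on the ratios and gives $c=\tau\gamma$. This is the first bound in~\cite[Theorem 3]{KEDN}, which needs no correction.

\subsection{Proof of Proposition~\ref{prop:false}}
For a matrix $\bT$, let $\ell_\bT(\bX)=2\ip{\bT}{\bX}-\|\bX\|_F^2$. Here $m=M=2$, the matrix $\bB^{(\sL)}$ is the orthogonal projection of $\bT$ onto $\cW_\sL$, and $f(\sL)=\|\bB^{(\sL)}\|_F^2$. The best value of one atom is $\|\bT\|_2^2$. The gradient is twice the residual $\bT-\bB^{(\sL)}$. So GECO may select $\be_i\be_j^\top$ whenever the $(i,j)$ entry of the residual is at least $\tau$ times its operator norm.

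\begin{proof}[Proof of (a)]
Take $r=1$, $k=2$, $\tau=1/2$ and $\ell=\ell_\bT$ with
\[
\bT=\begin{pmatrix}\sqrt2&0&2\\0&1&0\\2&0&0\end{pmatrix}.
\]
The eigenvalues of $\bT$ are $2\sqrt2$, $-\sqrt2$ and $1$. So the optimal value is $8$, and GECO may select $\be_1\be_1^\top$. The residual then has eigenvalues $2$, $-2$ and $1$, so GECO may select $\be_2\be_2^\top$. This gives $f(\sS_2)=3$, whereas the claimed bound is $8(1-e^{-1/2})>3.14$.
\end{proof}

\begin{proof}[Proof of (b)]
Take $r=k=2$ and $\tau=1/100$. For $\bX\in\R^{3\times4}$, let $\bZ$ be its left $3\times3$ block and let $D_{ij}=X_{ii}X_{jj}-X_{ij}X_{ji}$. With $\bT=\diag(1,-1,\frac12)$, define
\[
\ell(\bX)=2\tr(\bT\bZ)-Q(\bX),\qquad Q(\bX)=\|\bX\|_F^2+D_{12}+D_{13}+D_{23}.
\]
Since $2\sum_{i<j}D_{ij}=(\tr\bZ)^2-\tr(\bZ^2)\ge-\|\bX\|_F^2$, we may take $m=1$. The minors vanish on rank one matrices, so $M=2$ and the best value of one atom is $\|\bT\|_2^2=1$. Let
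\[
\bu=(\sqrt2,0,\sqrt3)^\top/\sqrt5,\qquad\bv=(\sqrt2,0,-\sqrt3,0)^\top/\sqrt5 .
\]
The atom $\bu\bv^\top$ has value $(\frac25-\frac3{10})^2=\tau$, so Greedy may select it first.

We claim that no second atom $\bu'\bv'^\top$ raises the value above $1$. Let $\bX=[\bu\ \bu']\,\bH\,[\bv\ \bv']^\top$ with $\bH\in\R^{2\times2}$. Since $u_2=v_2=0$, multiplicativity of determinants gives
\[
D_{12}=\tfrac25\,u_2'v_2'\det\bH,\qquad D_{23}=-\tfrac35\,u_2'v_2'\det\bH .
\]
Thus $3D_{12}+2D_{23}=0$. Subtracting this from $Q$, we get
\[
Q(\bX)=\|\bX\|_F^2-2D_{12}+D_{13}-D_{23}
=\|\bX\|_F^2+(\tr\bT\bZ)^2-\tr\bigl((\bT\bZ)^2\bigr)\ \ge\ (\tr\bT\bZ)^2,
\]
because $\tr((\bT\bZ)^2)\le\|\bT\bZ\|_F^2\le\|\bX\|_F^2$. Hence $\ell(\bX)\le1$, and the best second gain is at most $1-\tau$.

Consider the second atoms $\be_2(\alpha\be_2+\sqrt{1-\alpha^2}\,\be_4)^\top$ for $\alpha\in[0,1]$. Their factors are orthogonal to $\bu$ and $\bv$. The resulting value of $f$ is continuous in $\alpha$, being the maximum of a strongly concave quadratic in $\bH$ with continuous coefficients. At $\alpha=1$ it equals $1$. At $\alpha=0$ the block $\bZ$ has rank at most one, so $\ell(\bX)=\frac15H_{11}-\|\bH\|_F^2$ and the value is $\tau$. Some $\alpha$ therefore has gain exactly $\tau(1-\tau)$. Greedy may select that atom, and then $f(\sS_2)=2\tau-\tau^2$.

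The rank two matrix $2\be_1\be_1^\top-2\be_2\be_2^\top$ has $\ell=4$. So the claimed bound is at least $4(1-e^{-\tau/2})\ge2\tau-\tau^2/2>f(\sS_2)$.
\end{proof}

\begin{proof}[Proof of (c)]
Take $\ell=\ell_\bT$ with $\bT=\be_1\be_2^\top$, and let $\sL=\emptyset$ and $\sS=\{\be_1\be_1^\top,\be_2\be_2^\top\}$. Each atom alone has value $0$, while $f(\sS)=1$. So $\gamma_{\sL,\sS}=0$ although $m/M=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{sec:pf-sharp}
\begin{proof}
Fix $\epsilon\in(0,1)$ and $N\ge1$. Let $\by\in\R^{N+1}$ be the nonnegative unit vector whose tails $t_j=(\sum_{i>j}y_i^2)^{1/2}$ satisfy
\[
t_j^2=\epsilon^2(1-\epsilon^2)^{j-1},\qquad 1\le j\le N .
\]
Then $y_1^2=1-\epsilon^2$, and $y_{j+1}=\epsilon t_j$ for $1\le j<N$. Take $\ell=\ell_\bT$ with $\bT=\by\by^\top$, and let $r=1$ and $\tau=\epsilon(1-\epsilon)$. The optimal value is $1$.

We claim that GECO may select $\be_1\be_1^\top$, followed by the pair $\be_1\be_{j+1}^\top$, $\be_{j+1}\be_1^\top$ for each $j=1,\dots,N-1$. The first choice is legal because $y_1^2\ge\tau$. Before either choice in the $j$th pair, the residual is $\bT$ with its leading $j\times j$ or $j\times(j+1)$ block set to zero. Its two off-diagonal blocks have operator norm at most $t_j$, and so does their sum, since they share no row or column. The last block has norm at most $t_j^2\le\epsilon t_j$. So the residual has norm at most $(1+\epsilon)t_j$, while the selected entry is
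\[
y_1y_{j+1}\ge(1-\epsilon^2)\epsilon t_j=\tau(1+\epsilon)t_j .
\]
This proves the claim.

After $k=2N-1$ steps, $f(\sS_k)=(1-t_N^2)^2\le1-t_N^2$. The assumed guarantee then forces
\[
\epsilon^2(1-\epsilon^2)^{N-1}\le\exp\bigl(-\theta\tau^2(2N-1)\bigr).
\]
Taking logarithms and letting $N\to\infty$ gives $2\theta\epsilon^2(1-\epsilon)^2\le-\log(1-\epsilon^2)$. Letting $\epsilon\to0$ gives $\theta\le1/2$.
\end{proof}

It remains to justify the last sentence of Remark~\ref{rem:reading}. For $\tau<1$, take $r=1$ and $\ell=\ell_\bT$ with the $(k+1)\times(k+1)$ matrix $\bT=\be_1(\tau\be_1+\sqrt{1-\tau^2}\,\be_{k+1})^\top$. GECO may first select $\be_1\be_1^\top$. The residual stays in the first row, so every competitor with $\bu\perp\be_1$ has slope zero. The doubly restricted rule therefore allows $\be_2\be_2^\top,\dots,\be_k\be_k^\top$. This gives $f(\sS_k)=\tau^2$ for every $k$, while the optimal value is $1$.

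\end{document}
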